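# Approximation Fixpoint Theory with Flowers: Three Piecewise Linear Arguments Reach the Church–Kleene Ordinal

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation Fixpoint Theory was recently extended from intervals to *flowers*, approximations whose upper bound may have many maximal elements. How much this adds was left open. We answer the question for the ultimate well-founded fixpoint of weighted abstract dialectical frameworks with finitely many arguments, values in $[0,1]$, and continuous piecewise linear acceptance conditions with rational coefficients. With intervals, this fixpoint is rational and computable. With flowers, deciding whether it is exact is $\Pi^1_1$-complete, already for three arguments. One three-argument framework needs $\omega_1^{CK}$ refinement steps, and $\omega_1^{CK}+1$ steps suffice throughout the class. There are also frameworks in the class whose flower fixpoint is exact, although no well-founded induction through semialgebraic flowers, of any length, raises the lower bound or reaches that fixpoint.

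## 1 Introduction

Approximation Fixpoint Theory (AFT) gives a constructive meaning to a non-monotonic operator by narrowing down an approximation of its intended fixpoints (Denecker, Marek, and Truszczyński 2000; 2004). The well-founded fixpoint, in particular, results from a sequence of elementary refinements called a well-founded induction (Denecker and Vennekens 2007). In the classical theory, every approximation is an interval.

**Refined Approximation Spaces.** Vanbesien, Bogaerts, and Denecker (2025) admit more general approximations. Their main instance is the space of flowers, which have one least element and any number of maximal elements. They show that well-founded inductions still construct the well-founded fixpoint. Since larger spaces are more expensive, they suggest starting in a coarse space and refining it until the result is accurate enough. They leave open both the complexity of the new semantics and the extent of its gain in expressiveness.

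**Motivating Example from wADFs.** One of their two applications is to weighted abstract dialectical frameworks (wADFs), in which the value of each argument is a function of the values of its parents (Brewka et al. 2018; Bogaerts 2019). We take the values from $[0,1]$, with the usual order as acceptance order.

**Example 1.** Consider three arguments whose acceptance conditions form the operator
$$O(x_1,x_2,x_3)=(1-\min(x_2,x_3),\; x_1,\; 1-x_1).$$

An interval that contains $(0,0,0)$ and is closed under $O$ contains $(1,0,1)$ and $(1,1,0)$, so it is the whole cube. Every coordinate of $O$ takes the value $0$ on the cube, and intervals therefore derive nothing. The flower $\{x\mid x_2+x_3\le 1\}$ is also closed under $O$, and from it one derives $x_1\ge 1/2$.

Here the upper bound records which combinations of values can occur. We will make it record all computations of a machine whose input is the current lower bound, and whose output is the next one.

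**Earlier Work.** The class $\Pi^1_1$ is familiar from *infinite* knowledge bases. It is the complexity of the well-founded semantics over infinite Herbrand universes (Schlipf 1995) and of the grounded semantics of infinite argumentation frameworks (Andrews and San Mauro 2025). For finite wADFs, Brewka et al. (2018, Example 3.14) give a discontinuous condition for which $\omega$ steps do not reach the grounded interpretation. Kettmann, Heyninck, and Strass (2025) develop interval-AFT for the closely related fuzzy logic programs. We know of no published complexity bound for flowers.

Three ideas in our construction come from elsewhere. Simulating stack machines by piecewise linear maps is due to Moore (1990) and Koiran, Cosnard, and Garzon (1994). By itself this gives undecidability at the level of the halting problem. In continuous time, Bournez (1999) reaches hyperarithmetical levels that grow with the dimension. Detecting losses through a conserved sum is known from lossy counter machines (Schnoebelen 2010). A parity argument against finitely described invariants is used by Fijalkow et al. (2019). What we add is a feedback between the two bounds of a flower that reaches all of $\Pi^1_1$ in dimension three.

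**Our Contributions.** All results concern finite wADFs over $[0,1]$ with continuous, rational, piecewise linear conditions. The well-founded fixpoints are those of the ultimate approximator.

In Section 3 we bound the strength of flowers: exactness of the well-founded fixpoint is a $\Pi^1_1$ property, and $\omega_1^{CK}+1$ refinements suffice. In Section 4 we build, from any decidable tree, a three-argument wADF whose lower bound searches for the leftmost path of the tree. In Section 5 we conclude that exactness is $\Pi^1_1$-complete and that $\omega_1^{CK}$ refinements can be necessary. We also show that on these frameworks, inductions through semialgebraic flowers never raise the lower bound. This covers gradual refinement through flowers with finitely many maximal elements. Section 2 collects the background.

## 2 Preliminaries

The exact space is $C=[0,1]^d$, ordered coordinatewise, with least element $\bot$. We write $[x,y]$ for $\{z\mid x\le z\le y\}$, and $E^\uparrow$ and $E^\downarrow$ for the upper and lower closures of a set or element $E$. A set is *convex* if it includes $[x,y]$ whenever it contains $x$ and $y$. Distances are taken in the maximum norm.

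**Definition 1 (Piecewise linear wADF).** A *term* is built from $x_1,\dots,x_d$ and rational constants by addition, multiplication by rationals, $\min$ and $\max$. A *piecewise linear (PL) wADF* with $d$ arguments is a list of $d$ terms, each truncated to $[0,1]$. We identify it with the continuous operator $O:C\to C$ that it defines.

The next two definitions are those of Vanbesien, Bogaerts, and Denecker (2025), specialized to our setting.

**Definition 2 (Flower).** A *flower* is a convex set $\mathfrak X\subseteq C$ that has a least element $\mathfrak X^{\mathcal L}$ and contains the glb and lub of each of its non-empty chains. The element $\mathfrak X^{\mathcal L}$ is its *approximation lower bound* (ALB). Smaller flowers are more precise, and the singletons are *exact*.

**Proposition 1.** *The flowers are the topologically closed convex sets that have a least element. The closure of a convex set with least element $l$ is a flower with ALB $l$.*

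*Proof.* Let $x_n\to x$ with all $x_n$ in a flower $\mathfrak X$. The points $\operatorname{glb}\{x_k\mid k\ge n\}\in[\mathfrak X^{\mathcal L},x_n]$ form a chain in $\mathfrak X$ with lub $x$, so $x\in\mathfrak X$. Conversely, the glb and lub of a non-empty chain in $C$ lie in its closure. For the last claim, let $E$ be convex with least element $l$. If $x_n\in E$, $x_n\to x$ and $l\le y\le x$, then $x_n\wedge y\in E$ and $x_n\wedge y\to y$. ∎

The intersection of a decreasing sequence of flowers is thus a flower, and its ALB is the lub of their ALBs. The ultimate approximator of $O$ sends $\mathfrak X$ to the smallest flower that includes $O(\mathfrak X)$. Accordingly, $\mathfrak X$ is *reliable* if $O(\mathfrak X)\subseteq\mathfrak X$.

**Definition 3 (Well-founded induction).** A flower $\mathfrak Y\subseteq\mathfrak X$ is

- an *application refinement* of $\mathfrak X$ if $O(\mathfrak X)\subseteq\mathfrak Y$;
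- a *grounding refinement* of $\mathfrak X$ if $\mathfrak Y$ is reliable and $\mathfrak Y^{\mathcal L}=\mathfrak X^{\mathcal L}$.

A *well-founded induction of length $\beta$* is a sequence $(\mathfrak X_\alpha)_{\alpha\le\beta}$ that starts with $C$, takes a refinement at successor stages and takes the intersection at limit stages. It is *terminal* if $\mathfrak X_\beta$ has no refinement other than itself.

Every member of a well-founded induction is reliable. We need only one property of the stable revision operator $St$. For reliable $\mathfrak X$, the ALB of $St(\mathfrak X)$ is by definition the least fixpoint of the monotone operator
$$y\mapsto\operatorname{glb}O(y^\uparrow\cap\mathfrak X^\downarrow)\qquad\text{on }\mathfrak X^\downarrow. \tag{1}$$

**Theorem 1 (Vanbesien, Bogaerts, and Denecker 2025, Theorems 3 and 4).** *The transfinite iteration of $St$ from $C$ is a decreasing sequence of reliable flowers. Its limit is the well-founded fixpoint $\mathit{WF}(O)$, and every terminal well-founded induction ends in $\mathit{WF}(O)$.*

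For recursion theory we refer to Rogers (1967). A relation is $\Pi^1_1$ if it is defined by universal quantifiers over reals followed by an arithmetical condition. This class is closed under conjunction, disjunction and number quantifiers. The Church–Kleene ordinal $\omega_1^{CK}$ is the least non-computable ordinal.

**Theorem 2 (Spector 1961).** *Let $\Gamma$ be a monotone operator on the subsets of $\mathbb N$ such that the relation $n\in\Gamma(A)$ is $\Pi^1_1$. Then $\operatorname{lfp}(\Gamma)$ is $\Pi^1_1$, and the iteration of $\Gamma$ from $\emptyset$ reaches it by stage $\omega_1^{CK}$.*

The structure $(\mathbb R,+,<,1)$ has effective quantifier elimination (Ferrante and Rackoff 1975). A point that is first-order definable in it is therefore rational and can be computed from its definition. This gives a routine baseline.

**Proposition 2.** *The ultimate well-founded fixpoint of a PL wADF in interval-AFT has rational endpoints, which can be computed from the wADF.*

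*Proof.* The graph of $O$ is definable. The notions of glb, lub and least fixpoint are first-order, and an interval is given by $2d$ reals. Hence the ultimate approximator, the stable revision operator with its domain, and the least fixpoint of that operator are all effectively definable. ∎

## 3 An Upper Bound for Flowers

Flowers are not given by finitely many reals, so the preceding proof does not apply to them. We first show that the ALBs alone determine the construction.

**Definition 4 (Canonical sequence).** If some reliable flower has ALB $l$, let $R(l)$ be the intersection of all such flowers. It is the smallest one. Put
$$l_0=\bot,\qquad l_{\alpha+1}=\operatorname{glb}O(R(l_\alpha)),\qquad l_\lambda=\operatorname{lub}\{l_\alpha\mid\alpha<\lambda\}\ \text{ for limits }\lambda.$$

**Proposition 3.** *The sequence $(l_\alpha)$ is well defined and increases to a limit $l_\infty$, and the flowers $R(l_\alpha)$ decrease. We have $\mathit{WF}(O)=R(l_\infty)$, which is exact iff $O(l_\infty)=l_\infty$. If $l_\gamma=l_\infty$, there is a terminal well-founded induction of length $2\cdot\gamma+1$.*

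*Proof.* We build a well-founded induction in which $\mathfrak X_{2\cdot\alpha}$ has ALB $l_\alpha$. Let $\mathfrak X_{2\cdot\alpha+1}=R(l_\alpha)$, a grounding refinement. Since $l_\alpha\le l_{\alpha+1}\le O(l_\alpha)$, convexity gives $l_{\alpha+1}\in R(l_\alpha)$. So $\mathfrak X_{2\cdot\alpha+2}=R(l_\alpha)\cap l_{\alpha+1}^\uparrow$ is an application refinement with ALB $l_{\alpha+1}$. At a limit $\lambda$, the intersection has ALB $l_\lambda$.

Every refinement of $R(l_\infty)$ is reliable and has ALB $l_\infty$, so it equals $R(l_\infty)$. Theorem 1 gives $\mathit{WF}(O)=R(l_\infty)$. This is a singleton iff $\{l_\infty\}$ is reliable. ∎

The step from $l_\alpha$ to $l_{\alpha+1}$ is not given by a monotone operator on all of $C$. To apply Theorem 2, we extend it to one, using a first-order variant of the prudence condition of AFT.

**Definition 5 (Founded point).** For $y\in C$, let $g_y(x)=y\wedge\operatorname{glb}O([x,y])$, a monotone operator on $[\bot,y]$. We call $y$ *founded* if $g_y(x)\le x$ holds only for $x=y$.

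**Proposition 4.** *Every $l_\alpha$ is founded. A reliable flower contains every founded point above its ALB.*

*Proof.* Let $x<l_\alpha$. The least $\beta$ with $l_\beta\not\le x$ is a successor $\gamma+1\le\alpha$. Then $[x,l_\alpha]\subseteq[l_\gamma,l_\alpha]\subseteq R(l_\gamma)$. Hence $g_{l_\alpha}(x)\ge l_{\gamma+1}$, so $g_{l_\alpha}(x)\not\le x$.

Now let $\mathfrak X$ be reliable with ALB $l$, and let $y\ge l$ be founded. The iterates $y_\beta$ of $g_y$ from $\bot$ increase and eventually equal $y$. We show by induction that $l\vee y_\beta\in\mathfrak X$. This is clear for $\beta=0$, and limit stages follow from closure under chains. If $x=l\vee y_\beta$ is in $\mathfrak X$, then $x\in[y_\beta,y]$, and so $l\le l\vee y_{\beta+1}\le O(x)\in\mathfrak X$. ∎

**Theorem 3.** *The following hold for PL wADFs with any number of arguments.*

1. *There is a terminal well-founded induction of length at most $\omega_1^{CK}+1$.*
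2. *The relation $q<(l_\infty)_i$, between a wADF, an argument $i$ and a rational $q\in[0,1]$, is $\Pi^1_1$.*
3. *Exactness of $\mathit{WF}(O)$ is a $\Pi^1_1$ property.*
4. *If $\mathit{WF}(O)$ is exact, its element is rational and can be computed from $O$.*

*Proof.* A *$y$-walk* is a finite sequence $z_0,\dots,z_n$ with $z_0=y$ and $y\le z_{k+1}\le O(z_k)$ for all $k<n$. Let $W(y)$ be the set of endpoints of $y$-walks. If a reliable flower contains $y$, it includes $W(y)$. In particular $W(l_\alpha)\subseteq R(l_\alpha)$, so $O(z)\ge l_\alpha$ for $z\in W(l_\alpha)$. It follows that $W(l_\alpha)$ is closed under $O$. It is also convex with least element $l_\alpha$. By Proposition 1 and the continuity of $O$, its closure is a reliable flower, which must be $R(l_\alpha)$.

Define a monotone operator on $C$ by
$$G(x)=\operatorname{glb}\{O(z)\mid y\ge x,\ y\text{ founded},\ z\in W(y)\}.$$
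Taking $y=l_\alpha$ shows $G(l_\alpha)\le l_{\alpha+1}$. By Proposition 4, every founded $y\ge l_\alpha$ has $W(y)\subseteq R(l_\alpha)$. Hence $G(l_\alpha)=l_{\alpha+1}$.

For a set $A$ of pairs $(i,q)$ with $q\in\mathbb Q\cap[0,1]$, let $x(A)_i=\sup\{q\mid(i,q)\in A\}$, where $\sup\emptyset=0$. Put
$$\Gamma(A)=\{(i,q)\mid q<G(x(A))_i\}.$$
This operator is monotone, and its $\alpha$-th stage is $\{(i,q)\mid q<(l_\alpha)_i\}$. We have $(i,q)\in\Gamma(A)$ iff there is a rational $q'\in(q,1]$ such that $O(z_n)_i\ge q'$ for every walk $z_0,\dots,z_n$ from a founded point $z_0\ge x(A)$. Foundedness is effectively equivalent to a quantifier-free condition, so this relation is $\Pi^1_1$. Tagging each pair with a code for $O$ gives a single operator for all wADFs. Theorem 2 now yields item 2 and $l_{\omega_1^{CK}}=l_\infty$. Item 1 follows from Proposition 3, as $2\cdot\omega_1^{CK}=\omega_1^{CK}$.

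For item 3, consider the following condition, which is $\Pi^1_1$ by item 2. For every $k\ge1$ there is a rational point $q\in C$ with $\|O(q)-q\|<1/k$ such that each $q_i$ is zero or less than $(l_\infty)_i$. If $O(l_\infty)=l_\infty$, the condition holds by continuity. If it holds, compactness gives a fixpoint $x\le l_\infty$ of $O$. Then $g_{l_\infty}(x)\le x$, so $x=l_\infty$. The condition thus expresses exactness.

For item 4, let $y$ be a founded fixpoint of $O$. Then $G(y)\le y$, so $l_\alpha\le y$ for all $\alpha$, and $y\in R(l_\infty)$ by Proposition 4. If $\mathit{WF}(O)$ is exact, $l_\infty$ is therefore the only founded fixpoint. This is a first-order definition of it. ∎

## 4 A Framework with Three Arguments

The construction has three layers: a monotone map on binary sequences that is slow to converge, a machine that evaluates it, and a wADF that runs the machine.

### A map that searches a tree

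A *tree* is a non-empty, decidable, prefix-closed set $T$ of finite sequences of *even* natural numbers. Evenness is harmless, since all entries can be doubled. A *path* is an infinite sequence whose finite prefixes all lie in $T$. A node $\tau$ that lies on no path has the usual rank
$$\operatorname{rk}(\tau)=\sup\{\operatorname{rk}(\tau')+1\mid\tau'\in T\text{ properly extends }\tau\}.$$
A node is *left of* a path if the two differ somewhere and the node is smaller at the first difference. Let $|T|$ be the supremum of the ranks of the nodes that are left of every path. If $T$ has no path, $|T|$ is the rank of its root.

Order $K=\{0,1\}^\omega$ lexicographically, and add a greatest element $\infty$. The result is a complete chain. The *code* of a finite or infinite sequence $(n_0,n_1,\dots)$ is $1^{n_0}0\,1^{n_1}0\cdots$. Coding preserves the lexicographic order of infinite sequences. Let $P_T$ be the code of the leftmost path of $T$, or $\infty$ if there is no path.

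An *exit* is a finite sequence of natural numbers that is not in $T$, while all its proper prefixes are. For instance, $\tau k$ is an exit whenever $\tau\in T$ and $k$ is odd. The codes of exits form a decidable prefix-free set of words ending in $0$.

**Definition 6 (Search map).** For $S\in K$, let $H(S)=\rho10^\omega$ if $S$ begins with the code $\rho0$ of an exit. If there is no such exit, let $H(S)=\infty$. Put
$$f(S)=\operatorname{glb}\{H(S')\mid S'\in K,\ S'\ge S\},\qquad f(\infty)=\infty.$$

Informally, $f$ skips one exit. It is monotone, and $f(S)\ge S$ because $H(S')>S'$. Let $S_0=0^\omega$ and $S_{\alpha+1}=f(S_\alpha)$, with lubs at limits.

**Proposition 5.** *The limit of $(S_\alpha)$ is $P_T$. If $S_\alpha=P_T$, then $\alpha\ge|T|$.*

*Proof.* Suppose $p$ is the leftmost path. Each sequence $(p_0,\dots,p_{n-1},p_n+1)$ is an exit. If $S'$ begins with its code, then $S'>P_T$, and $H(S')$ agrees with $P_T$ on at least $n$ initial bits. Hence $f(P_T)=P_T$. This also holds when $P_T=\infty$.

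Next let $S<P_T$. If $S$ has infinitely many zeros, it codes a sequence that is not a path, so it begins with the code $\rho0$ of an exit. Every $S'\ge S$ begins with $\rho0$ or is at least $\rho10^\omega$. Thus $f(S)=\rho10^\omega>S$. If $S$ has finitely many zeros, it has an immediate successor in $K\cup\{\infty\}$. All values $H(S')$ with $S'\ge S$ are at least this successor, so again $f(S)>S$. Therefore $P_T=\operatorname{lfp}(f)$.

For $\tau\in T$, put $\tau^*=\operatorname{code}(\tau)1^\omega$. For odd $k$, the sequences $\operatorname{code}(\tau)1^k0^\omega$ increase to $\tau^*$, and their images under $H$ are below $\tau^*$. So $S<\tau^*$ implies $f(S)<\tau^*$.

Let $\tau$ be left of every path. Then $\tau^*<P_T$, so there is a least $\alpha(\tau)$ with $S_{\alpha(\tau)}\ge\tau^*$. By the previous paragraph $\alpha(\tau)$ is a limit, and so $S_{\alpha(\tau)}=\tau^*$. If $\tau'\in T$ properly extends $\tau$, then $\tau'^*<\tau^*$ and hence $\alpha(\tau')<\alpha(\tau)$. By induction, $\alpha(\tau)\ge\operatorname{rk}(\tau)$. Finally, $S_\alpha=P_T$ implies $\alpha>\alpha(\tau)$. ∎

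### The machine

We use a deterministic two-stack machine with states $0,\dots,m-1$, of which $h=m-1$ is the halting state. A configuration is a triple $(j,V,S)$ with $V,S\in K$, where the first bit of each stack is its top. If $j\ne h$, the state and the two top bits determine a new state and two finite, possibly empty, words that replace the top bits. The *run on $S$* starts in $(0,0^\omega,S)$. We ask two things of the machine.

**Requirement 1.** *The run on $S$ halts iff $H(S)\neq\infty$, and it then ends with $H(S)$ on the first stack.*

**Requirement 2.** *For every $n\ge 0$, the run on $1^\omega$ visits $(0,1^{2n}0^\omega,1^\omega)$. When started in $(0,1^{2n+1}0^\omega,1^\omega)$, the machine halts with $0^\omega$ on the first stack.*

Such a machine can be computed from a decision procedure for $T$. It works in rounds, each beginning in state $0$. At that moment the second stack holds the unread input. The first stack holds the input consumed so far, with $1$ written as $11$ and $0$ as $01$, on top of $0^\omega$.

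In a round, the machine places a marker above the unread input. It moves pairs of bits from the first stack to the second until it meets $00$ or $10$. On $10$, it pops this pair and halts. On $00$, it restores both stacks, consumes one input bit, and tests whether the consumed word is the code $\rho0$ of an exit. For the test it uses the stacks as the two halves of a Turing tape, again with a marker above the unread input. If the test succeeds, it halts with first stack $\rho10^\omega$. Otherwise it erases its scratch work and starts a new round.

The scan never meets $10$ in a run on an input, which gives Requirement 1. Requirement 2 holds because no word $1^n$ codes an exit and $1^{2n+1}0^\omega=(11)^n(10)0^\omega$.

### The operator

Let $\langle S\rangle=\sum_{i\ge0}2S(i)3^{-i-1}$, where $S(i)$ is the $i$-th bit of $S$. This is an order isomorphism from $K$ onto the middle-thirds Cantor set. In $C=[0,1]^3$, put
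$$b=(\tfrac12,0,0),\qquad \operatorname{in}(S)=(\langle S\rangle/4,0,0),\qquad\operatorname{in}(\infty)=b.$$
The map $\operatorname{in}$ is an order embedding with closed image, so it preserves glbs and lubs of non-empty sets.

For a state $j$ and $r,s\in[0,1]$, put
$$c_j(r,s)=\Bigl(1-\frac{2j+r}{8m}-\frac s4,\ \ \frac{2j+r}{8m},\ \ \frac s4\Bigr).$$
The *point* of the configuration $(j,V,S)$ is $c_j(\langle V\rangle,\langle S\rangle)$. Write $\sigma(x)=x_1+x_2+x_3$. Every $c_j(r,s)$ lies above $b$ and has $\sigma=1$. These points form an anti-chain, which is what allows a flower to keep them apart.

Let $I_0=[0,\frac13]$ and $I_1=[\frac23,1]$. The *working cells* are the sets $c_j(I_a\times I_{a'})$ with $j\ne h$ and $a,a'\in\{0,1\}$. The *halting cell* is $B_h=c_h([0,1]^2)$. The projections of the cells to the last two coordinates are rectangles at mutual distance at least $1/(24m)$. Let $d_B(x)$ be the distance from $(x_2,x_3)$ to the projection of the cell $B$. It is given by a term.

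Suppose that in state $j$, with top bits $a,a'$, the machine enters state $j'$ and writes the words $w,w'$. For $B=c_j(I_a\times I_{a'})$, let $A_B$ be the rational affine map, depending only on $(x_2,x_3)$, with
$$A_B(c_j(r,s))=c_{j'}\bigl(\langle w0^\omega\rangle+3^{-|w|}(3r-2a),\ \langle w'0^\omega\rangle+3^{-|w'|}(3s-2a')\bigr).$$
On $B$, both arguments of $c_{j'}$ lie in $[0,1]$, and $A_B$ sends the point of a configuration to the point of its successor. Let $o(x)=2mx_2-h/2$, so that $o(c_h(r,s))=r/4$. Fix an integer $M\ge48m$ that is a Lipschitz constant for $o$ and all $A_B$.

Below, $\operatorname{tr}$ truncates each coordinate to $[0,1]$, and a scalar subtracted from a vector is subtracted from every coordinate.

**Definition 7 (The framework $O_T$).** Put
$$\begin{aligned}
\pi_B(x)&=M\bigl(d_B(x)+2\,|1-\sigma(x)|\bigr),\\
\operatorname{Load}(x)&=c_0\bigl(0,\min(1,4x_1)\bigr)-\max\bigl(0,4\sigma(x)-1\bigr),\\
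\operatorname{Step}_B(x)&=\operatorname{tr}(A_B(x))-\pi_B(x),\\
\operatorname{Out}(x)&=\operatorname{tr}(o(x))+\pi_{B_h}(x).
\end{aligned}$$
Let $\operatorname{Step}(x)$ be the coordinatewise maximum of $\operatorname{Step}_B(x)$ over the working cells $B$. Then
$$O_T(x)=\bigl(b\vee\operatorname{Load}(x)\vee\operatorname{Step}(x)\bigr)\wedge\bigl(\operatorname{Out}(x),1,1\bigr).$$

This is a PL wADF with three arguments, and it can be computed from the machine. In the rest of this section we write $O$ for $O_T$.

A flower that contains the point of a configuration must also contain many smaller points. The purpose of the penalties $\pi_B$ is to keep these from producing false computations.

**Proposition 6.**

1. *If $\sigma(x)\le\frac12$, then $O(x)=b\vee\operatorname{Load}(x)$. If $\sigma(x)\ge\frac12$, then $\operatorname{Load}(x)\le\bot$. In particular, $O(b)=b$ and $O(\operatorname{in}(S))=c_0(0,\langle S\rangle)$ for $S\in K$.*
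2. *If $p$ lies in a working cell $B$, then $\operatorname{Out}(p)\ge1$ and $O(p)=\operatorname{Step}(p)=A_B(p)$. If $p=c_h(r,s)$, then $\operatorname{Step}(p)\le\bot$, $\operatorname{Out}(p)=r/4$ and $O(p)=(r/4,0,0)$.*
3. *If $x\le p$ and $\sigma(p)=1$, then $\operatorname{Step}(x)\le\operatorname{Step}(p)$ and $\operatorname{Out}(x)\ge\operatorname{Out}(p)$.*
4. *Let $p=c_j(r,s)$ with $j\ne h$, $r\in I_0\cup I_1$ and $\frac13\le s\le\frac23$. Then $\operatorname{Out}(p)\ge1$, and $\operatorname{Step}(p)\le O(p')$ for some $p'\in\{c_j(r,\frac13),c_j(r,\frac23)\}$.*

*Proof.* (1) If $\sigma(x)\le\frac12$, all penalties are at least $M$, so $\operatorname{Step}(x)\le\bot$ and $\operatorname{Out}(x)\ge1$. If $\sigma(x)\ge\frac12$, the amount subtracted in $\operatorname{Load}$ is at least $1$. At $\operatorname{in}(S)$ nothing is subtracted.

(2) At a point of a cell, the penalty of that cell is $0$. All other penalties are at least $M/(24m)\ge2$.

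(3) Let $e=1-\sigma(x)$. Since $x\le p$, we have $\|p-x\|\le e$. In passing from $p$ to $x$, each of $\operatorname{tr}\circ A_B$, $\operatorname{tr}\circ\, o$ and $Md_B$ changes by at most $Me$. The second summand of every penalty grows by $2Me$.

(4) Let $p'$ be a nearest one of the two points, and let $B$ be its cell. Every other cell $B'$ has $d_{B'}(p)\ge1/(24m)$ and so $\pi_{B'}(p)\ge2$. Moreover $d_B(p)=\|p-p'\|$, which gives $\operatorname{Step}_B(p)\le A_B(p')=O(p')$. ∎

The next two propositions show that one step of the canonical sequence is one application of $f$. The first says that no reliable flower yields more than $f$ does.

**Proposition 7.** *Let $S\in K\cup\{\infty\}$, and let $\mathfrak X$ be a reliable flower with $\mathfrak X^{\mathcal L}\le\operatorname{in}(S)$. Then $\mathfrak X$ contains $b$ and the points of all configurations in the runs on inputs $S'\ge S$. Moreover,*
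$$\operatorname{glb}O(\mathfrak X\cap b^\uparrow)\le\operatorname{in}(f(S)).$$

*Proof.* Proposition 6(1) gives $O(\mathfrak X^{\mathcal L})\ge b$, so $[\mathfrak X^{\mathcal L},b]\subseteq\mathfrak X$. This interval contains $\operatorname{in}(S')$ for every $S'\ge S$. By Proposition 6(1,2), the successive images of $\operatorname{in}(S')$ are the points of the run on $S'$, for as long as it lasts. These points lie in $\mathfrak X\cap b^\uparrow$. If the run halts, the image of its last point is $\operatorname{in}(H(S'))$. Since also $O(b)=\operatorname{in}(\infty)$, the inequality follows. ∎

The second says that some flower yields that much. Its proof must handle real inputs outside the Cantor set, which no flower containing $[\operatorname{in}(S),b]$ can exclude.

**Proposition 8.** *For every $S\in K\cup\{\infty\}$ there is a reliable flower $\mathfrak Y$ with $\mathfrak Y^{\mathcal L}=\operatorname{in}(S)$ and $\operatorname{glb}O(\mathfrak Y)\ge\operatorname{in}(f(S))$.*

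*Proof.* For $S=\infty$ take $\{b\}$. Let $S\in K$. Call a configuration *visited* if it occurs in the run on some $S'\ge S$. Two visited configurations are *twins* if they have the form $(j,V,\rho01^\omega)$ and $(j,V,\rho10^\omega)$. Let $Z$ consist of the points of visited configurations, together with the line segments that join the points of twins. Every $p\in Z$ satisfies $p\ge b$ and $\sigma(p)=1$.

*Claim A. If $\langle S\rangle\le s\le1$, then $c_0(0,s)\in Z$.*

This is clear if $s$ is in the Cantor set. Otherwise $s$ lies in a gap with endpoints $\langle\rho01^\omega\rangle$ and $\langle\rho10^\omega\rangle$. Both endpoints are at least $\langle S\rangle$, because $\langle S\rangle$ is in the Cantor set. The two corresponding initial configurations are twins.

*Claim B. For each $p\in Z$ we have $\operatorname{Out}(p)\ge\operatorname{in}(f(S))_1$, and $\operatorname{Step}(p)\le p^+$ for some $p^+\in Z$.*

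There are three cases.

- The state of $p$ is $h$. Then $p=c_h(\langle H(S')\rangle,s)$ for some $s$ and some $S'\ge S$. Proposition 6(2) gives the claim, with any $p^+\in Z$.
- The state is not $h$, and $p$ is the point of a visited configuration or lies between twins with $\rho$ non-empty. Such twins have the same top bits, so $p$ lies in a working cell $B$. They undergo the same transition, so their successors are twins. As $A_B$ is affine, $p^+=A_B(p)$ lies in $Z$, and Proposition 6(2) applies.
- The state is not $h$, and $p$ lies between twins with $\rho$ empty. Since $\langle01^\omega\rangle=\frac13$ and $\langle10^\omega\rangle=\frac23$, Proposition 6(4) applies. Its $p'$ is the point of one of the twins, so $p^+=O(p')\in Z$.

Now let $E=\bigcup_{p\in Z}[\operatorname{in}(S),p]$, a convex set with least element $\operatorname{in}(S)$. Take $x\in[\operatorname{in}(S),p]$ with $p\in Z$. By Proposition 6(3) and Claim B,
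$$O(x)\ \ge\ b\wedge(\operatorname{Out}(p),1,1)\ \ge\ \operatorname{in}(f(S))\ \ge\ \operatorname{in}(S).$$
If $\sigma(x)\le\frac12$, then $O(x)\le c_0(0,\min(1,4x_1))$, and this point is in $Z$ by Claim A. Otherwise $O(x)\le b\vee\operatorname{Step}(p)\le p^+$. In both cases $O(x)\in E$. By Proposition 1 and the continuity of $O$, the closure of $E$ is the required flower. ∎

## 5 Limits of Refinement

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. Intervals, flowers with finitely many maximal elements and finite unions of polyhedra are all semialgebraic.

**Theorem 4.** *Let $T$ be a tree.*

1. *The ALB of $\mathit{WF}(O_T)$ is $\operatorname{in}(P_T)$. If $T$ has no path, then $\mathit{WF}(O_T)=\{b\}$. Otherwise $\mathit{WF}(O_T)$ is not exact.*
2. *Every well-founded induction that ends in $\mathit{WF}(O_T)$ has length at least $|T|$. The iteration of $St$ also needs at least $|T|$ steps.*
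3. *In a well-founded induction for $O_T$ whose members are all semialgebraic, every member has ALB $\bot$.*

*Proof.* (1) Propositions 7 and 8 give $\operatorname{glb}O_T(R(\operatorname{in}(S)))=\operatorname{in}(f(S))$. Hence $l_\alpha=\operatorname{in}(S_\alpha)$ for all $\alpha$, and $l_\infty=\operatorname{in}(P_T)$ by Proposition 5. By Proposition 6(1), this point is a fixpoint of $O_T$ iff $P_T=\infty$. Now apply Proposition 3.

(2) Let $(\mathfrak X_\alpha)$ be either kind of sequence. By item 1 and Proposition 5, it suffices to show $\mathfrak X_\alpha^{\mathcal L}\le\operatorname{in}(S_\alpha)$ for all $\alpha$. The initial stage, limit stages and grounding refinements are immediate.

For the other steps, put $y=\operatorname{in}(f(S_\alpha))$. An application refinement of $\mathfrak X_\alpha$ includes $O_T(\mathfrak X_\alpha)$, so its ALB is at most $y$ by Proposition 7. For a stable revision, note that $y\le b\in\mathfrak X_\alpha$, and hence $\mathfrak X_\alpha\cap b^\uparrow\subseteq y^\uparrow\cap\mathfrak X_\alpha^\downarrow$. By Proposition 7, $y$ is a pre-fixpoint of the operator (1). Its least fixpoint is therefore at most $y$.

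(3) Let $\mathfrak X$ be a reliable semialgebraic flower with ALB $\bot$. The set $\{r\in[0,1]\mid c_0(r,1)\in\mathfrak X\}$ is a finite union of intervals. By Proposition 7 and Requirement 2, it contains $\langle1^k0^\omega\rangle=1-3^{-k}$ for every even $k$. One of its intervals contains two of these numbers, and so also $1-3^{-k}$ for an odd $k$.

Thus $\mathfrak X$ contains the point of some configuration $(0,1^{2n+1}0^\omega,1^\omega)$, and by reliability the points of all its successors. By Requirement 2, the last of these has the form $c_h(0,s)$, and its image is $\bot$. Hence $\bot\in O_T(\mathfrak X)$, so every application refinement of $\mathfrak X$ has ALB $\bot$. Grounding refinements and limits keep the ALB at $\bot$ as well. ∎

Items 2 and 3 are not tied to one space or one approximator. Consider any approximation space whose approximants are flowers ordered by $\supseteq$, in which a recomposition $(l,u)$ has least element $l$ and limits of chains are intersections. Any approximator $A$ of $O_T$ on it satisfies $O_T(\mathfrak X)\subseteq A(\mathfrak X)$. Its refinements are therefore refinements in the sense of Definition 3, and both items apply to inductions that move freely between such spaces and approximators.

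In particular, let $T$ have no path. Flowers then determine the exact model $b$. Gradual refinement through such spaces, if their approximants are semialgebraic, never excludes even $\bot$, however often the space is enlarged.

We can now match the bounds of Theorem 3.

**Theorem 5.** *For PL wADFs, the following hold.*

1. *Deciding whether $\mathit{WF}(O)$ is exact is $\Pi^1_1$-complete. So is deciding whether the first coordinate of its ALB exceeds $\frac14$. Both problems are hard already for three arguments.*
2. *For each $\alpha<\omega_1^{CK}$ there is a three-argument wADF with an exact well-founded fixpoint that no well-founded induction reaches in fewer than $\alpha$ steps.*
3. *There is a three-argument wADF for which every terminal well-founded induction, and the iteration of $St$, take at least $\omega_1^{CK}$ steps. The first coordinate of its well-founded ALB is a real number Turing equivalent to a $\Pi^1_1$-complete set.*

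*Proof.* Let $(T_n)$ be a uniformly decidable list of all primitive recursive trees. It is classical that $N=\{n\mid T_n\text{ has no path}\}$ is $\Pi^1_1$-complete, and that the ranks $|T_n|$ for $n\in N$ are unbounded in $\omega_1^{CK}$ (Rogers 1967, Chapter 16). Items 1 and 2 follow from Theorems 3 and 4, using $\operatorname{in}(S)_1\le\frac14$ for $S\in K$.

For item 3, let $T_n'$ consist of the finite prefixes of $(2,2,2,\dots)$ and the sequences $0\tau$ with $\tau\in T_n$. Split $\mathbb N$ computably into infinitely many infinite columns. Let $T$ contain a finite sequence iff, for each $n$, its entries in column $n$ form a node of $T_n'$.

This tree has a path. Let $p$ be the leftmost one. If $n\in N$, column $n$ of $p$ must begin with $2$. If $n\notin N$, it begins with $0$, since otherwise replacing that column by a path of $T'_n$ beginning with $0$ would give a path further left. Thus $\langle P_T\rangle/4$ computes $N$. Conversely, $N$ computes this real by Theorem 3(2).

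Finally let $n\in N$. For $\tau\in T_n$, let $\hat\tau$ be the shortest sequence that has $0\tau$ in column $n$ and agrees with $p$ outside that column. Each $\hat\tau$ is a node of $T$ left of $p$, and hence left of every path. The map $\tau\mapsto\hat\tau$ preserves proper extension, so $|T|\ge|T_n|$. Therefore $|T|\ge\omega_1^{CK}$, and Theorem 4 shows that $O_T$ is as required. ∎

## Conclusion

For finite PL wADFs, replacing intervals by flowers takes the ultimate well-founded semantics from decidable to $\Pi^1_1$-complete. Three arguments then have the complexity of logic programs over infinite Herbrand universes. The worst-case length of a shortest terminal well-founded induction is $\omega_1^{CK}$, up to one final step.

The additional strength lies in the inexact fixpoints and in the question of which fixpoints are exact. An exact well-founded model is still rational and computable, but the induction that justifies it may need an arbitrarily large computable ordinal, and flowers that are not semialgebraic. Gradual refinement through semialgebraic flowers is therefore incomplete, and no sound effective proof system can certify all exact instances.

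Two questions remain. With one argument every flower is an interval, so Proposition 2 applies, but we do not know what happens with two. Our construction also uses rational weights such as $1/3$, and we do not know whether the Łukasiewicz connectives without division suffice.
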